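# Nonmonotone cost approximation algorithms without uniform bounds on the approximating mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone cost approximation algorithm of Patriksson [Pat96] minimizes the sum of a differentiable function $f$ and a convex function $u$. Its convergence theorem requires uniformly strongly monotone and uniformly Lipschitz continuous approximating mappings, which quasi-Newton updates do not guarantee. We weaken this requirement in three ways without changing the algorithm.

First, suppose that the objective is bounded below, $\nabla f$ is uniformly continuous on bounded sets, and the mappings are equicontinuous there. Then locally uniform strict monotonicity suffices for all accumulation points to be stationary, and it is necessary for this to hold on all problems.

Second, suppose that $\nabla f$ is Lipschitz on bounded sets, the objective has Łojasiewicz exponent $\theta\in[1/2,1)$, and the mappings are uniformly strongly monotone. Then bounded sequences of iterates converge even if the Lipschitz moduli are unbounded. For symmetric matrices, growth of order $t^b$ is admissible when $b<2-2\theta$, and this range is exact for $\theta>1/2$.

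Third, for convex problems with a locally Lipschitz gradient and a bounded level set, only averaged bounds along the search directions are needed. Hence proximal BFGS with Powell's damping converges in value if $\operatorname{dom}u$ is bounded, if $f$ is a polynomial, or if the secant pair is taken at the last rejected trial point. In the last two cases the rate is $O(1/t)$.

**Key Words.** Composite optimization, cost approximation, nonmonotone line search, Łojasiewicz inequality, BFGS update

**Abbreviated Title.** Cost approximation without uniform bounds

## 1 Introduction

Suppose that $u:\Re^n\to\Re\cup\{+\infty\}$ is a proper, lower semicontinuous (l.s.c.) convex function, and that $f$ is of class $C^1$ on an open set containing $\operatorname{dom}u$. We study the problem

[NDP]
$$\min_{x\in\Re^n}T(x)=f(x)+u(x)$$

and its stationarity condition

[GE]
$$0\in\partial T(x):=\nabla f(x)+\partial u(x).$$

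The solution set of [GE] is denoted by $\Omega$.

A cost approximation (CA) algorithm [Pat93] finds its search direction at iteration $t$ by substituting a monotone mapping $\Phi^t$ for $\nabla f$. Patriksson [Pat96] combined these directions with the nonmonotone scheme of Grippo *et al.* [GLL86, GLL91]. His main result [Pat96, Thm. 4.1] states that the iterates are bounded, that their accumulation points lie in $\Omega$ and are not local maximizers, and that they converge if $\Omega$ is finite. It assumes two continuity properties of $u$, a Lipschitz gradient, a bounded level set, and constants $m,M_\Phi>0$ such that
$$[\Phi^t(y)-\Phi^t(x)]^{\rm T}(y-x)\ge m\|y-x\|^2,\qquad \|\Phi^t(y)-\Phi^t(x)\|\le M_\Phi\|y-x\| \tag{1.1}$$
for all $t$ and all $x,y\in\operatorname{dom}u$.

Later work on line searches of this type has mainly weakened the assumptions on the problem. For proximal gradient methods, Kanzow and Mehlitz [KaM22] dispense with the Lipschitz gradient at the price of continuity assumptions on $u$ and $T$. Jia and Wang [JiW27] dispense with those assumptions at the price of a locally Lipschitz gradient. Convergence of the whole sequence under the Kurdyka–Łojasiewicz inequality is proved in [QiP23, QTPQ25, JiW27, LMS26]. These papers allow a nonconvex $u$, which we do not. Their whole-sequence results rest on a relative error condition, which bounds a subgradient in terms of the step and is the counterpart of the second inequality in (1.1).

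Bounds such as (1.1) are also standard for monotone variable metric methods (e.g., [LSS14, BLPPR17]), although several relaxations are known. Monotone methods admit Bregman distances [OFB19], and unbounded metrics with bounded condition numbers [FGP15]. Unbounded matrices have been admitted in trust region and regularization methods [OuM21, DHO24], which control the step by other means. For $u\equiv0$, Dai [Dai02] obtains $\liminf_t\|\nabla f(x^t)\|=0$ with growing directions. Also for $u\equiv0$, the BFGS method has been analyzed without eigenvalue bounds by Powell [Pow76] for convex $f$ and Wolfe steps, by Byrd and Nocedal [ByN89] for strongly convex $f$ and backtracking, and by Han and Liu [HaL97] for a nonmonotone Wolfe-type search.

We determine how far (1.1) can be weakened for the algorithm of [Pat96] itself.

1. Theorem 4.1 contains the theorem of [Pat96]. It needs neither a Lipschitz gradient nor any continuity of $u$, and it replaces (1.1) by equicontinuity and strict monotonicity, both uniform on bounded sets. Among equicontinuous monotone families, the latter condition is necessary (Proposition 4.1).
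2. Theorem 4.2 keeps the first inequality in (1.1) and replaces the second by a growth condition on a sum. It gives convergence of bounded sequences under a Łojasiewicz inequality when $\nabla f$ is Lipschitz on bounded sets. Its exponent is sharp (Proposition 4.2).
3. Theorem 5.1 replaces both inequalities by averaged conditions for convex, level-bounded problems with a locally Lipschitz gradient. BFGS matrices satisfy these conditions, which extends Powell's theorem to composite problems with nonmonotone backtracking in the cases listed in Corollary 5.1.

To our knowledge these results are new, also for the usual max-type line search without unchecked steps.

Sections 2 and 3 describe the algorithm and its elementary properties. Section 4 treats the general problem, Section 5 treats convex problems and BFGS updates, and Section 6 lists what remains open.

## 2 The cost approximation algorithm

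At $x^t\in\operatorname{dom}u$, a mapping $\Phi^t:\operatorname{dom}u\to\Re^n$ is chosen and a point $y^t$ is computed from

[GE$_{\Phi^t}$]
$$0\in\Phi^t(y^t)-\Phi^t(x^t)+\nabla f(x^t)+\partial u(y^t).$$

The following assumption is in force throughout.

**Assumption 2.1.**

(1) $T$ is bounded below.

(2) $\nabla f$ is uniformly continuous on bounded subsets of $\operatorname{dom}u$.

(3) Each $\Phi^t$ is monotone, and [GE$_{\Phi^t}$] has a solution.

Part (2) is automatic if $\operatorname{dom}u$ is closed. All three parts hold under the hypotheses of [Pat96]. We write
$$d^t=y^t-x^t,\qquad a^t=\Phi^t(y^t)-\Phi^t(x^t),\qquad \sigma_t=(a^t)^{\rm T}d^t,$$
and, when $\sigma_t>0$,
$$q_t=\max\{1,\|a^t\|^2/\sigma_t\}.$$
The number $q_t$ measures the size of $\Phi^t$ along the search direction only. It is bounded under (1.1). If $\Phi^t$ is a symmetric positive definite matrix $B_t$, then $q_t\le\max\{1,\|B_t\|\}$. We also put
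$$D_t=u(x^t)-u(y^t)-\nabla f(x^t)^{\rm T}d^t,\qquad R_t(l)=f(x^t+ld^t)-f(x^t)-l\nabla f(x^t)^{\rm T}d^t .$$

**Proposition 2.1.**

(a) *$\nabla f(y^t)-\nabla f(x^t)-a^t\in\partial T(y^t)$. In particular, $d^t=0$ implies $x^t\in\Omega$.*

(b) *$D_t\ge\sigma_t\ge0$, and*
$$T(x^t+ld^t)\le T(x^t)-lD_t+R_t(l),\qquad 0\le l\le1. \tag{2.1}$$

(c) *If $x^t\to\bar x$, $d^t\to0$ and $a^t\to0$ along a subsequence, then $\bar x\in\Omega$ and $T(y^t)\to T(\bar x)$ along it.*

**Proof** The subproblem says that $\xi^t:=-a^t-\nabla f(x^t)\in\partial u(y^t)$, which gives (a). The inequality $u(x^t)\ge u(y^t)-(\xi^t)^{\rm T}d^t$ is $D_t\ge\sigma_t$, and the convexity of $u$ gives (2.1).

In (c), $\nabla f(x^t)$ is a Cauchy sequence by Assumption 2.1.2, so $\xi^t$ converges. The graph of $\partial u$ is closed, so $\bar x\in\operatorname{dom}u$ and the limit $-\nabla f(\bar x)$ lies in $\partial u(\bar x)$. Finally, $u(y^t)\le u(\bar x)+(\xi^t)^{\rm T}(y^t-\bar x)$ and lower semicontinuity give $u(y^t)\to u(\bar x)$. □

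## 3 The nonmonotone CA algorithm

Certain indices are *accepted* on the basis of their objective values. Given an integer $M\ge0$, let $F_t$ be the largest value of $T(x^j)$ over the last $M+1$ accepted indices $j\le t$, or over all of them if there are fewer. To *accept* $t$ means to set $\ell=t$ and to choose any reference value $W$ with $T(x^t)\le W\le F_t$. With this convention, Table 3.1 covers every realization of the algorithm in [Pat96].

**Table 3.1: The nonmonotone CA algorithm**

---

**0** (*Initialization*): Choose $x^0\in\operatorname{dom}u$, $\Delta=\Delta_0>0$, $\alpha,\beta,\gamma\in(0,1)$ and an integer $N\ge1$. Set $t=0$ and accept it.

**1** (*Direction*): Solve [GE$_{\Phi^t}$]. Stop if $d^t=0$.

**2** (*Control*): This step applies if $t>\ell$ and either $t=\ell+N$ or $\|d^t\|>\Delta$. If $T(x^t)<W$, accept $t$. Otherwise discard $x^{\ell+1},\dots,x^t$, set $t=\ell$ and go to Step 4.

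**3** (*Free step*): If $\|d^t\|\le\Delta$, set $l_t=1$, $x^{t+1}=y^t$, $\Delta:=\gamma\Delta$ and $t:=t+1$, and go to Step 1.

**4** (*Searched step*): Let $l_t$ be the largest $l\in\{1,\beta,\beta^2,\dots\}$ with
$$T(x^t+ld^t)\le W-\alpha l\sigma_t. \tag{3.1}$$
Set $x^{t+1}=x^t+l_td^t$ and $t:=t+1$. Accept $t$ and go to Step 1.

---

If $\sigma_t>0$, the search terminates by (2.1). A *run* is the sequence of iterates that are never discarded, and we consider only infinite runs. The $k$th free step of a run has length at most $\Delta_0\gamma^{k-1}$. A searched step begins and ends at accepted indices. We put
$$K=N(M+1).$$

**Lemma 3.1.** *Suppose that $\sigma_t>0$ for all $t$.*

(a) *For each $t$ there is an accepted index $h(t)\in(t,t+K]$ with $T(x^{h(t)})=F_{t+K}$.*

(b) *$\{F_t\}$ is nonincreasing and $F_{t+K}<F_t$. Its limit $F^*$ is finite, and $F_t>F^*$ for all $t$.*

(c) *If step $t$ is searched, then $T(x^t)\le F_t$ and*
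$$\alpha l_t\sigma_t\le F_t-T(x^{t+1}). \tag{3.2}$$
*Every trial length $\lambda$ rejected in that step satisfies*
$$T(x^t+\lambda d^t)>T(x^t)-\alpha\lambda\sigma_t,\qquad R_t(\lambda)>(1-\alpha)\lambda D_t. \tag{3.3}$$

(d) *If $\{x\mid T(x)\le T(x^0)\}$ is bounded, then so is the run.*

**Proof** Any $N$ consecutive indices include an accepted one. Hence $(t,t+K]$ includes at least $M+1$, which gives (a). Every accepted $h\ge1$ satisfies $T(x^h)<F_{h-1}$, which together with (a) gives (b). Part (c) follows from (3.1), (2.1) and $T(x^t)\le W\le F_t$. For (d), the accepted points lie in the level set, and the free steps have finite total length. □

## 4 Convergence results

From now on, $C$ and $c$ denote positive constants that do not depend on the iteration and may change from line to line.

**Definition 4.1.** A family of monotone mappings has property (E), respectively (S), if for every bounded subset $X$ of their domain and every $\varepsilon>0$ there is $\eta>0$ such that, for all $\Phi$ in the family and all $x,y\in X$,

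(E) $\quad\|y-x\|\le\eta\ \Longrightarrow\ \|\Phi(y)-\Phi(x)\|\le\varepsilon$,

(S) $\quad\|y-x\|\ge\varepsilon\ \Longrightarrow\ [\Phi(y)-\Phi(x)]^{\rm T}(y-x)\ge\eta$.

Both properties follow from (1.1). They also hold if each $\Phi^t$ is the sum of a fixed continuous, strictly monotone mapping on $\Re^n$ and a matrix from a bounded set of positive semidefinite matrices.

The next two lemmas use the backward induction of [GLL86]. Jia and Wang [JiW27, Props. 4.1 and 5.1] observed, for proximal gradient steps and a locally Lipschitz gradient, that a one-sided estimate such as (2.1) can replace continuity in this induction, and they made it quantitative; see also [QTPQ25]. Neither lemma requires an upper bound on $\Phi^t$.

**Lemma 4.1.** *Let $\{\Phi^t\}$ have property (S), and let $\mathcal T$ be an infinite index set with $\{x^t\}_{\mathcal T}$ bounded. Then $\max_{t\le j<h(t)}\|d^j\|\to0$ along $\mathcal T$.*

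**Proof** Fix $\varepsilon\in(0,1]$. For $t\in\mathcal T$ with $\|d^t\|\ge\varepsilon$, let $z=x^t+\varepsilon d^t/\|d^t\|\in\operatorname{dom}u$. Monotonicity and (S) give a constant $c_\varepsilon>0$ with
$$\sigma_t\ge[\Phi^t(z)-\Phi^t(x^t)]^{\rm T}d^t\ge c_\varepsilon\|d^t\|. \tag{4.1}$$
We prove two claims, valid for every such $\mathcal T$.

*Claim 1: $\{x^{t+1}\}_{\mathcal T}$ is bounded.* A searched step with $\|d^t\|\ge1$ satisfies $\alpha c_1l_t\|d^t\|\le F_0-\inf T$, by (3.2) and (4.1). Every other step has length at most $\max\{1,\Delta_0\}$.

*Claim 2: if $\liminf_{\mathcal T}T(x^{t+1})\ge F^*$, then $\{d^t\}_{\mathcal T}\to0$ and $\liminf_{\mathcal T}T(x^t)\ge F^*$.* Suppose that $\|d^t\|\ge\varepsilon$ on an infinite subset of $\mathcal T$. All but finitely many of these steps are searched, so (3.2) and (4.1) give $l_t\|d^t\|\to0$ on the subset. Eventually $l_t<1$, and $\lambda=l_t/\beta$ was rejected. By (3.3) and (4.1),
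$$R_t(\lambda)>(1-\alpha)c_\varepsilon\lambda\|d^t\|.$$
But $\lambda\|d^t\|\to0$, so Assumption 2.1.2 gives $R_t(\lambda)=o(\lambda\|d^t\|)$, a contradiction. Thus $\{d^t\}_{\mathcal T}\to0$. The second assertion follows from $T(x^t)\ge T(x^{t+1})-R_t(l_t)$.

After splitting $\mathcal T$ into at most $K$ parts, we may assume that $h(t)-t=k$ is constant. By Claim 1, $\{x^{t+i}\}_{\mathcal T}$ is bounded for each $i\le k$. Since $T(x^{t+k})=F_{t+K}\to F^*$, Claim 2 applies successively to $\mathcal T+k-1,\dots,\mathcal T+1,\mathcal T$. □

Let $\varepsilon_t$ be the sum of $\|d^j\|^2$ over the free steps $j$ with $|j-t|\le K$, and put
$$\delta_t=F_t-F_{t+K}+\varepsilon_t .$$
The free steps are bounded by a geometric sequence, and each enters at most $2K+1$ of the numbers $\varepsilon_t$. Hence
$$\sum_t\delta_t<\infty,\qquad\sum_t\sqrt{\varepsilon_t}<\infty,\qquad \sum_t\min\{1,\varepsilon_t/\zeta\}\le C(1+|\log\zeta|)\quad(\zeta>0). \tag{4.2}$$

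**Lemma 4.2.** *Let $\nabla f$ be Lipschitz on bounded subsets of $\operatorname{dom}u$, let the first inequality in (1.1) hold, and let the run be bounded. Then*
$$m\|d^t\|^2\le\sigma_t\le C\delta_t,\qquad F_{t+K}\le T(y^t)+C\delta_t. \tag{4.3}$$

**Proof** Lemma 4.1 gives $d^t\to0$. Hence all $x^t$ and $y^t$ lie in a bounded convex subset of $\operatorname{dom}u$, on which $\nabla f$ has a Lipschitz constant $L>0$. Then $R_t(l)\le\frac L2l^2\|d^t\|^2$, and (3.3) gives
$$l_t\ge\underline l:=\min\{1,2\beta(1-\alpha)m/L\}.$$
By (2.1), every step therefore satisfies
$$T(x^{j+1})\le T(x^j)-\underline l\,\sigma_j+\tfrac L2\|d^j\|^2. \tag{4.4}$$

Let $h=h(t)$ and $t\le j<h$. By (4.4),
$$T(x^{j+1})\ge F_{t+K}-\tfrac L2\sum_{j<i<h}\|d^i\|^2 .$$
If step $j$ is searched, (3.2) now gives
$$\alpha\underline l\,m\|d^j\|^2\le F_t-F_{t+K}+\tfrac L2\sum_{j<i<h}\|d^i\|^2.$$
If it is free, then $\|d^j\|^2\le\varepsilon_t$. Backward induction over at most $K$ indices yields
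$$\sum_{t\le j<h}\|d^j\|^2\le C\delta_t,\qquad T(x^{t+1})\ge F_{t+K}-C\delta_t. \tag{4.5}$$

The steps from the last accepted index $\ell\le t$ to $t$ are free, so $T(x^t)\le F_t+\frac L2\varepsilon_t$. Inserting this and (4.5) into (4.4) gives $\sigma_t\le C\delta_t$.

If $l_t=1$, then $y^t=x^{t+1}$. Otherwise the unit step was rejected, and (3.3) and (4.4) give
$$T(y^t)\ge T(x^{t+1})-\tfrac L2\|d^t\|^2-\alpha\sigma_t.$$
In both cases (4.5) gives the last inequality in (4.3). □

We can now prove the two general convergence theorems.

**Theorem 4.1** (Strictly monotone mappings). *Let $\{\Phi^t\}$ have properties (E) and (S).*

(a) *Every accumulation point of the run lies in $\Omega$. The run is bounded if the initial level set is.*

(b) *No accumulation point is a local maximizer of $T$ on $\operatorname{dom}u$.*

(c) *If an accumulation point is isolated in $\Omega$, then the run converges to it.*

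**Proof** Let $x^t\to\bar x$ along $\mathcal T$. Lemma 4.1 gives $d^t\to0$ along $\mathcal T$, and (E) gives $a^t\to0$. Proposition 2.1.c and Lemma 3.1.d prove (a).

Lemma 4.1 also gives $x^{h(t)}\to\bar x$. By lower semicontinuity and Lemma 3.1,
$$T(\bar x)\le F^*<T(x^{h(t)}), \tag{4.6}$$
which proves (b).

For (c), take a closed ball $B$ centred at $\bar x$ with $B\cap\Omega=\{\bar x\}$. Along the indices with $x^t\in B$ we have $x^t\to\bar x$ by (a), and $d^t\to0$. For large $t$, therefore, $x^t\in B$ implies $x^{t+1}\in B$. The run eventually stays in $B$ and converges to $\bar x$. □

We say that $T$ has *Łojasiewicz exponent* $\theta$ at $\bar x\in\Omega$ if there are $c,\varepsilon>0$ such that
$$\operatorname{dist}(0,\partial T(x))\ge c\,[T(x)-T(\bar x)]^\theta \tag{4.7}$$
whenever $\|x-\bar x\|<\varepsilon$ and $T(\bar x)<T(x)<T(\bar x)+\varepsilon$. Any larger exponent is then also valid. A proper l.s.c. semi-algebraic function has an exponent $\theta<1$ at each stationary point [ABRS10].

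**Theorem 4.2** (Unbounded mappings). *Let $\nabla f$ be Lipschitz on bounded subsets of $\operatorname{dom}u$, let the first inequality in (1.1) hold, and let the run be bounded. Assume one of the following conditions.*

(a) *$T$ has exponent $\theta\in[1/2,1)$ at every accumulation point that lies in $\Omega$, and there are $c>0$ and $\rho>2\theta-1$ such that*
$$\sum_{j\le t}1/q_j\ge c\,t^\rho\quad\text{for all }t. \tag{4.8}$$

(b) *$T$ is semi-algebraic and $\sum_{j\le t}q_j=O(t)$.*

*Then $\sum_t\|d^t\|<\infty$, and the run converges to a point of $\Omega$ that is not a local maximizer of $T$ on $\operatorname{dom}u$.*

**Proof** In case (b), the Cauchy–Schwarz inequality gives (4.8) with $\rho=1$. So $\sum_t1/q_t=\infty$ in both cases, and (4.2) implies $\liminf_tq_t\delta_t=0$. By (4.3) and Proposition 2.1.a,
$$\|a^t\|^2\le Cq_t\delta_t,\qquad \operatorname{dist}(0,\partial T(y^t))^2\le Cq_t\delta_t. \tag{4.9}$$

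Let $\Omega^*$ be the set of limits of subsequences of the run along which $a^t\to0$. It is nonempty by (4.9), and compact by a diagonal argument. Proposition 2.1.c and (4.3) show that each $\bar x\in\Omega^*$ lies in $\Omega$ and has $T(\bar x)\ge F^*$. The proof of (4.6) applies to $\bar x$, so $T(\bar x)=F^*$ and $\bar x$ is not a local maximizer.

In case (b), $T$ is thus constant on the compact set $\Omega^*$, and a finite cover gives an exponent $\theta<1$ common to all its points. In both cases we may increase $\theta$ so that $0<2\theta-1<\rho$.

Put $w_t=F_t-F^*>0$. We claim that
$$w_{t+K}^{2\theta}\le Cq_t\delta_t\quad\text{for all }t. \tag{4.10}$$
Otherwise, since each $\delta_t$ is positive, $q_t\delta_t=o(w_{t+K}^{2\theta})$ along a subsequence. By (4.9) we may assume that $y^t\to\bar x\in\Omega^*$ and $T(y^t)\to F^*$ along it. Moreover $\delta_t=o(w_{t+K})$, so (4.3) gives $T(y^t)-F^*\ge w_{t+K}/2$ eventually. Then (4.7) and (4.9) give $w_{t+K}^{2\theta}\le Cq_t\delta_t$ on the subsequence, a contradiction.

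For $0<\eta\le w_0$, consider the finite interval of indices
$$I(\eta)=\{t\mid\eta<w_{t+K}\le2\eta\}.$$
Since $q_t\ge1$, (4.10) gives, for $t\in I(\eta)$,
$$1/q_t\le C\eta^{-2\theta}(w_t-w_{t+K})+\min\{1,C\eta^{-2\theta}\varepsilon_t\}.$$
The first $K$ indices of $I(\eta)$ contribute at most $K$ to $\sum1/q_t$. The remaining ones have $w_t\le2\eta$, so their differences $w_t-w_{t+K}$ sum to at most $2K\eta$. With (4.2) and $\theta>1/2$ we obtain
$$\sum_{t\in I(\eta)}1/q_t\le C\left(\eta^{1-2\theta}+1+|\log\eta|\right)\le C\eta^{1-2\theta}.$$
Summing over those $\eta=2^{-k}w_0$ with $2\eta\ge w_{t+K}$ gives
$$\sum_{j\le t}1/q_j\le Cw_{t+K}^{1-2\theta}.$$
By (4.8), $w_t=O(t^{-p})$ with $p=\rho/(2\theta-1)>1$.

We finish with a classical dyadic summation (cf. [HaJ15]):
$$\sum_{2^k\le t<2^{k+1}}\sqrt{w_t-w_{t+K}}\le\sqrt{2^kKw_{2^k}}=O\big(2^{k(1-p)/2}\big).$$
Together with (4.2) and (4.3), this gives $\sum_t\|d^t\|<\infty$. The run converges, and its limit is the only point of $\Omega^*$. □

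Condition (4.8) restricts no individual $q_t$. For example, it holds with $\rho=1$ if $q_t$ is bounded on a set of iterations of positive lower density. It also holds for symmetric matrices $B_t\succeq mI$ with $\|B_t\|=O(t^b)$ and $0\le b<2-2\theta$.

We next show that neither (S) nor the range of $\rho$ can be relaxed.

**Proposition 4.1** (Necessity of (S)). *Let $\mathcal F$ be a family of monotone mappings on $\Re^n$ that has (E) but not (S), and let $M\ge1$. There is a problem with polynomial $f$, with $u$ the indicator function of a segment, and with finite $\Omega$, that has the following property. For small $\Delta_0$, some run with $\Phi^t\in\mathcal F$ and $W=F_t$ accumulates both at a nonstationary point and at a strict local maximizer of $T$ on $\operatorname{dom}u$.*

**Proof** Since (S) fails, there are $\Phi_k\in\mathcal F$ and convergent sequences $b_k\to b$, $b_k'\to b'\ne b$ with $[\Phi_k(b'_k)-\Phi_k(b_k)]^{\rm T}(b_k'-b_k)\to0$. By (E), the vectors $\Phi_k(b')-\Phi_k(b)$ are bounded, and the same limit holds with $b,b'$ in place of $b_k,b_k'$.

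Let $u$ be the indicator of $[b,b']$, parametrized by $z\in[0,1]$. The functions
$$\phi_k(z)=\Phi_k(b+z(b'-b))^{\rm T}(b'-b)$$
are nondecreasing, and $\omega_k:=\phi_k(1)-\phi_k(0)\to0$.

Put $z^-=(1-\beta)/(2-\beta)$ and $z^+=1/(2-\beta)$. Let $f$ restrict on the segment to a polynomial $g$ with
$$g(0)=g(1)=2,\quad g(z^-)=1,\quad g'(z^-)=-1,\quad g(z^+)=g'(z^+)=0,\quad g''(z^+)=-1.$$
Then $\Omega$ is finite. Take $z_0<z^-$ close to $z^-$, and define
$$z_{2j+1}=z_{2j}+\beta(1-z_{2j}),\qquad z_{2j+2}=(1-\beta)z_{2j+1}.$$
We have $z_{2j}\uparrow z^-$ and $z_{2j+1}\uparrow z^+$. Consequently,
$$g'(z_{2j})<0<g'(z_{2j+1}),\qquad 2>g(z_{2j})>g(z_{2j+2})>1>g(z_{2j+1}).$$

Suppose that the run has produced and accepted $z_0,\dots,z_t$. Since $M\ge1$, we have $g(z_{t+1})<W<2$. Choose $\Phi^t=\Phi_k$ with
$$\omega_k<\min\{|g'(z_t)|,\ W-g(z_{t+1})\}.$$
The subproblem is then solved by the endpoint $1$ for even $t$, and by $0$ for odd $t$. The step is searched if $\Delta_0<\|b'-b\|/2$. The unit length is rejected. The length $\beta$ is accepted, because $\sigma_t\le\omega_k$. Thus $\{z_t\}$ is a run, with accumulation points $z^-$ and $z^+$. □

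In particular, all three conclusions of Theorem 4.1 can fail for the Frank–Wolfe mapping $\Phi^t\equiv0$.

**Proposition 4.2** (Sharpness of the exponent). *For each $\theta\in(1/2,1)$, Theorem 4.2.a is false with $\rho=2\theta-1$. This is so even for a convex problem in $\Re^2$ and symmetric matrices $B_t\succeq mI$ with $\|B_t\|=O(t^{2-2\theta})$.*

**Proof** Let $r=1/(1-\theta)>2$, let $f(x)=|x_2|^r/r$, and let $u$ be the indicator of $[-2,2]^2$. Then $T$ has exponent $\theta$ on $\Omega$. With $k=t+t_0$ and $t_0$ large, define
$$x_2^t=k^{-1/r},\qquad x_1^0=0,\qquad x_1^{t+1}=x_1^t\pm1/k.$$
Choose the signs so that $x_1^t$ increases until it exceeds $1$, then decreases until it is below $-1$, and so on. This sequence does not converge.

Put $d=x^{t+1}-x^t$ and $g=\nabla f(x^t)=(0,k^{-\theta})$. As $k\to\infty$,
$$\|d\|^2\sim k^{-2},\qquad -g^{\rm T}d\sim k^{-2}/r,\qquad T(x^t)-T(x^{t+1})\sim k^{-2}/r .$$
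Let $m=1/(2r)$, $z=-g-md$ and $B_t=mI+zz^{\rm T}/(z^{\rm T}d)$. Since $z^{\rm T}d\sim k^{-2}/(2r)$, we have
$$B_t\succeq mI,\qquad B_td=-g,\qquad\|B_t\|=O(k^{2-2\theta}).$$
Thus $y^t=x^{t+1}$, and (4.8) holds with $\rho=2\theta-1$. For large $t_0$, every step decreases $T$ by at least $\alpha\sigma_t$. All tests in Table 3.1 are therefore passed with unit steps, and the sequence is a run. □

## 5 A specialization to convex optimization and BFGS updates

Up to and including Corollary 5.1 we make the following assumption.

**Assumption 5.1.** The function $f$ is convex on $\Re^n$ with a locally Lipschitz gradient, the set $\{x\mid T(x)\le T(x^0)\}$ is bounded, and $\sigma_t>0$ for all $t$.

Write $T^*=\min T$. We measure the curvature of $f$ at a length $\lambda_t$ given by one of two rules:

- **Rule 1.** $\lambda_t=l_t$, which corresponds to the new iterate.
- **Rule 2.** $\lambda_t=\min\{1,l_t/\beta\}$, which corresponds to the last rejected trial point if there is one.

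Put
$$\psi_t(l)=[\nabla f(x^t+ld^t)-\nabla f(x^t)]^{\rm T}d^t,\qquad \kappa_t=\frac{\psi_t(\lambda_t)}{\lambda_t\sigma_t}.$$
By convexity, $\psi_t$ is nondecreasing and $R_t(l)\le l\psi_t(l)$. The run is bounded, so the points $x^t+ld^t$ with $0\le l\le l_t/\beta$ lie in a fixed open ball. Let $L$ be a Lipschitz constant of $\nabla f$ on that ball.

Call $f$ *doubling* if for every bounded $X$ there is $C$ such that
$$[\nabla f(x+s)-\nabla f(x)]^{\rm T}s\le C[\nabla f(x+\beta s)-\nabla f(x)]^{\rm T}s\qquad(x,\,x+s\in X).$$
Convex polynomials are doubling, because the maximum norms on $[0,\beta]$ and $[0,1]$ are equivalent for univariate polynomials of bounded degree. So are the functions
$$f(x)=g(Ax)+e^{\rm T}x,\qquad g\in C^2,\quad\nabla^2g\succ0\text{ everywhere}, \tag{5.1}$$
because both sides are then comparable to $\|As\|^2$.

We say that $T$ has *quadratic growth* if $T(x)-T^*\ge c\operatorname{dist}(x,\Omega)^2$ on the initial level set.

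**Theorem 5.1** (Bounds on average). *Suppose that*
$$\sum_{j<t}\left(q_j+\log\max\{1,\kappa_j\}\right)=O(t). \tag{5.2}$$

(a) *Under Rule 2, or under Rule 1 with $f$ doubling, $F_t-T^*=O(1/t)$. If $T$ also has quadratic growth, then $F_t-T^*$ tends to zero R-linearly.*

(b) *Under Rule 1 with $\operatorname{dom}u$ bounded, $F_t-T^*=O(t^{-1/3})$.*

*In both cases $T(x^t)\to T^*$, and every accumulation point solves [NDP].*

**Proof** Call the steps $iK,\dots,(i+1)K-1$ *block $i$*. Call the block *good* if $q_j,\kappa_j\le\Gamma$ for all its steps. By (5.2), at most $CIK/\log\Gamma$ of the first $I$ blocks are not good. Fix $\Gamma$ so large that, for every $I$, at least $I/2$ of them are good.

Put $w_i=F_{iK}-T^*$. Consider a good block $i$ and its step $t=h(iK)-1$. Then $T(x^{t+1})-T^*=w_{i+1}$.

*Suppose that step $t$ is free.* From $\|a^t\|^2\le\Gamma\sigma_t$ we get $\|a^t\|\le\Gamma\|d^t\|$. Proposition 2.1.a and convexity give
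$$w_{i+1}\le(L+\Gamma)\|d^t\|\operatorname{dist}(x^{t+1},\Omega)\le C\|d^t\|. \tag{5.3}$$

*Suppose that step $t$ is searched*, and put $\delta=w_i-w_{i+1}$. Lemma 3.1 gives $\alpha l_t\sigma_t\le\delta$ and $T(x^t)-T(x^{t+1})\le\delta$. Moreover,
$$R_t(l_t)\le l_t\psi_t(\lambda_t)\le\Gamma l_t\sigma_t\le\Gamma\delta/\alpha.$$
Hence (2.1) yields
$$l_tD_t\le C\delta,\qquad T(x^{t+1})\le T(x^t)+C\delta. \tag{5.4}$$

If $l_t<1$, then (3.3) gives $(1-\alpha)D_t<\psi_t(l_t/\beta)$. In case (a) the right-hand side is at most $Cl_t\kappa_t\sigma_t\le C\Gamma l_tD_t$, so $l_t\ge c$. In case (b) it is at most $Ll_t\|d^t\|^2/\beta\le Cl_t$, so $l_t\ge cD_t$. Since $\delta\le w_0$, (5.4) gives, whether or not $l_t=1$,
$$D_t\le C\delta\ \text{ in case (a)},\qquad D_t\le C\sqrt\delta\ \text{ in case (b)}. \tag{5.5}$$

Let $x^*\in\Omega$. Adding the subgradient inequalities for $f$ at $x^t$ and for $u$ at $y^t$ gives
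$$T^*\ge T(x^t)-D_t+\sigma_t-(a^t)^{\rm T}(x^*-x^t).$$
As $\|a^t\|^2\le\Gamma D_t$, it follows that
$$T(x^t)-T^*\le D_t+\sqrt{\Gamma D_t}\,\operatorname{dist}(x^t,\Omega). \tag{5.6}$$
Under quadratic growth, (5.6) implies $T(x^t)-T^*\le CD_t$. Combining (5.4)–(5.6), we obtain
$$w_{i+1}^{\,p}\le C(w_i-w_{i+1}). \tag{5.7}$$
Here $p=2$ in case (a), $p=1$ in case (a) with quadratic growth, and $p=4$ in case (b).

Now consider the first $I$ blocks. If the selected step is free in at least $I/4$ good blocks, then (5.3) for the last of them gives $w_I\le C\gamma^{I/4}$. Otherwise (5.7) holds for at least $I/4$ indices $i<I$. For $p=1$ this gives geometric decay. For $p>1$, at most $1+C\eta^{1-p}$ of these indices have $\eta<w_{i+1}\le2\eta$, and dyadic summation gives $I\le Cw_I^{1-p}$. This proves the rates.

Finally, $T(x^t)\le F_t+\frac L2\varepsilon_t$ as in Lemma 4.2, and $\varepsilon_t\to0$. Thus $T(x^t)\to T^*$, and lower semicontinuity gives the last assertion. □

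Under (1.1), both $q_t$ and $\kappa_t$ are bounded, so (5.2) holds. We now verify (5.2) for BFGS matrices.

Let $\Phi^t(x)=B_tx$, with $B_0$ symmetric positive definite. Put $s=\lambda_td^t$ and $v=\nabla f(x^t+s)-\nabla f(x^t)$, so that $\kappa_t=v^{\rm T}s/(s^{\rm T}B_ts)$. Rule 1 gives the usual secant pair. Along the run, update
$$B_{t+1}=B_t-\frac{B_tss^{\rm T}B_t}{s^{\rm T}B_ts}+\frac{\tilde v\tilde v^{\rm T}}{\tilde v^{\rm T}s}. \tag{5.8}$$
Powell's damping [Pow78], with a fixed $\tau\in(0,1)$, takes
$$\tilde v=\vartheta v+(1-\vartheta)B_ts,\qquad \vartheta=\begin{cases}1,&\kappa_t\ge\tau,\\ (1-\tau)/(1-\kappa_t),&\kappa_t<\tau.\end{cases}$$
Then $\tilde v^{\rm T}s=\max\{\kappa_t,\tau\}\,s^{\rm T}B_ts>0$, so every $B_t$ is positive definite. The next proof uses the trace and determinant technique of [Pow76, ByN89].

**Proposition 5.1.**

(a) *The damped update satisfies (5.2) under either rule.*

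(b) *If $f$ has the form (5.1), the same holds for the plain update $\tilde v=v$, with damping used only when $v=0$.*

**Proof** We have $\|v\|^2\le Lv^{\rm T}s$. For $f\in C^2$ this follows from $v=Gs$ with $0\preceq G\preceq LI$, and the general case follows by mollification.

Put $\hat q_t=\|B_ts\|^2/(s^{\rm T}B_ts)$, so that $q_t=\max\{1,\hat q_t\}$. By the Cauchy–Schwarz inequality,
$$\|\tilde v\|\le\vartheta\sqrt{Lv^{\rm T}s}+(1-\vartheta)\sqrt{\hat q_t\,s^{\rm T}B_ts}\le\sqrt{[\vartheta L+(1-\vartheta)\hat q_t]\,\tilde v^{\rm T}s}.$$
Since $1-\tau\le\vartheta\le1$, taking traces in (5.8) gives
$$\operatorname{tr}B_{t+1}\le\operatorname{tr}B_t+L-(1-\tau)\hat q_t.$$
In both (a) and (b), therefore,
$$\sum_{j<t}\hat q_j=O(t),\qquad\operatorname{tr}B_t=O(t),\qquad\log\det B_t\le C\log(t+2). \tag{5.9}$$

(a) We have $\det B_{t+1}=\max\{\kappa_t,\tau\}\det B_t$. Hence
$$\sum_{j<t}\log\max\{1,\kappa_j\}\le\log\frac{\det B_t}{\det B_0}+t\log\frac1\tau=O(t).$$

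(b) If $A=0$, then $\kappa_t=0$ for all $t$. Otherwise, restricting $g$ to the range of $A$, we may assume that $A$ has full row rank. Put
$$B_t'=(AB_t^{-1}A^{\rm T})^{-1},\qquad s'=As,\qquad v'=\nabla g(Ax^t+s')-\nabla g(Ax^t).$$
Then $v=A^{\rm T}v'$, $\ v^{\rm T}s=v'^{\rm T}s'\ge c\|s'\|^2$, and $\|v'\|^2\le Cv'^{\rm T}s'$.

If $v=0$, then $s'=0$ and $\kappa_t=0$. Also $B_{t+1}'=B'_t$, because $B_{t+1}^{-1}-B_t^{-1}$ is a multiple of $ss^{\rm T}$. If $v\ne0$, the inverse form of (5.8) is
$$B_{t+1}^{-1}=\Big(I-\frac{sv^{\rm T}}{v^{\rm T}s}\Big)B_t^{-1}\Big(I-\frac{vs^{\rm T}}{v^{\rm T}s}\Big)+\frac{ss^{\rm T}}{v^{\rm T}s}.$$
Multiplying by $A$ on the left and $A^{\rm T}$ on the right shows that $B'_{t+1}$ is the plain BFGS update of $B_t'$ with the pair $(s',v')$.

For these steps, define $\hat q'_t$ and $\kappa_t'$ from the primed quantities. Then (5.9) holds for the primed quantities, and $\det B'_{t+1}=\kappa_t'\det B_t'$. Since
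$$s'^{\rm T}B_t's'=\min\{z^{\rm T}B_tz\mid Az=s'\}\le s^{\rm T}B_ts,$$
we have $\kappa_t\le\kappa_t'$. Since $s'^{\rm T}B_t's'\le\hat q_t'\|s'\|^2$, we have $1/\kappa_t'\le C\hat q_t'$. Thus
$$\log\max\{1,\kappa_t\}\le\log\kappa_t'+C\hat q_t',$$
and summation gives (5.2). □

**Corollary 5.1** (Proximal BFGS, convex case). *Under Assumption 5.1, let $B_t$ be generated by the damped update. Then $T(x^t)\to T^*$ in each of the following cases.*

(a) *Rule 1 is used and $\operatorname{dom}u$ is bounded. Here $F_t-T^*=O(t^{-1/3})$.*

(b) *Rule 1 is used, and $f$ is a polynomial or has the form (5.1). Here $F_t-T^*=O(1/t)$. For (5.1), damping may be omitted whenever $v\neq0$.*

(c) *Rule 2 is used. Here $F_t-T^*=O(1/t)$.*

*In (b) and (c) the rate is R-linear under quadratic growth.*

**Proof** Combine Theorem 5.1 and Proposition 5.1. □

Case (b) includes least squares and logistic regression with an $\ell_1$ penalty. Our last result does not use Assumption 5.1.

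**Corollary 5.2** (Shifted proximal BFGS, nonconvex case). *Let $T$ be semi-algebraic, let $\nabla f$ be Lipschitz on bounded subsets of $\operatorname{dom}u$, and fix $\mu>0$ and $\Lambda\ge1$. Let $\Phi^t(x)=(B_t+\mu I)x$, where $B_t$ is updated by (5.8) with $s=x^{t+1}-x^t$ and any $\tilde v$ satisfying $0<\|\tilde v\|^2\le\Lambda\tilde v^{\rm T}s$. Then every bounded run has finite length and converges to a point of $\Omega$.*

**Proof** The first inequality in (1.1) holds with $m=\mu$. Taking traces in (5.8) gives $\sum_{j<t}\hat q_j\le\operatorname{tr}B_0+\Lambda t$. The Cauchy–Schwarz inequality gives $\|a^t\|^2\le(\hat q_t+\mu)\sigma_t$. Theorem 4.2.b applies. □

One may take $\tilde v=v-\mu s$ when this vector passes the test, so that $B_{t+1}+\mu I$ satisfies the secant equation, and $\tilde v=s$ otherwise.

## 6 Extensions and further research

The proof of Theorem 4.1 uses the geometric decrease of $\Delta$ only to show that the run is bounded. Its other assertions hold whenever the lengths of the free steps tend to zero.

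Three questions about BFGS updates are not settled here. Corollary 5.1 does not cover the usual secant pair when $\operatorname{dom}u$ is unbounded and $f$ is not doubling; the difficulty is that a rejected trial point may meet curvature that the accepted step does not record. When the minimizer is not unique, Corollary 5.1 gives convergence of the values but not of the iterates. Finally, we do not know whether the shift $\mu I$ can be removed from Corollary 5.2.
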